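\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage{hyperref}
\usepackage[capitalise]{cleveref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\MAXSAT}{\mathrm{MAXSAT}}
\newcommand{\kSAT}{k\textrm{-}\mathrm{SAT}}
\newcommand{\MAXkSAT}{\mathrm{MAX}\textrm{-}k\textrm{-}\mathrm{SAT}}
\newcommand{\MAXCSP}{\mathrm{MAXCSP}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ww}{\mathcal{W}}
\newcommand{\Zn}{\mathbb{Z}_n}
\newcommand{\floor}[1]{\lfloor #1\rfloor}

\begin{document}

\title{A Rotation Argument for Exponential-Time Approximation of $\MAXkSAT$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a simpler proof of the theorem of Buhrman, Gharibian, Landau, Le Gall, Schuch and Tamaki (SOSA 2026) that uniform sampling finds a $(1-\varepsilon)$-approximation for $\MAXkSAT$ in polynomial space and time $O^\ast((2-\Omega(\frac{\varepsilon}{k}\log\frac{k}{\varepsilon}))^n)$. Place the $n$ variables on a circle. Every set of $r$ variables has a rotation that can be flipped in an optimal assignment at the cost of at most an $r/n$ fraction of the optimum, so at least $\binom{n}{r}/n$ assignments are this close to optimal. The argument never uses the length of the clauses, and therefore gives the time bound $O^\ast((2-\varepsilon\ln\frac{1}{\varepsilon})^n)$ for all CNF formulas.
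\end{abstract}

\section{Introduction}\label{sec:intro}

\paragraph{Background.}
In 2003, Hirsch~\cite{Hirsch} showed that, for fixed $k$ and $\varepsilon>0$, $\MAXkSAT$ on $n$ variables can be approximated within a factor $1-\varepsilon$ in time $O^\ast(c^n)$ for some $c<2$.\footnote{In running times, $O^\ast(\cdot)$ hides a factor polynomial in the size of the input. In counting bounds, $\Omega^\ast(\cdot)$ hides a factor polynomial in $n$. We assume $n\ge1$ throughout. In $\MAXkSAT$, each clause has at most $k$ literals.} Buhrman, Gharibian, Landau, Le Gall, Schuch and Tamaki~\cite{BGLLST} later obtained an asymptotically better bound just by keeping the best of many uniformly random assignments. The cost of this algorithm is determined by how many assignments are nearly optimal. This note bounds that number with a single averaging argument.

\paragraph{Previous approximation algorithms.}
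For a CNF formula $f$ on $n$ variables, let $\Cc(f,z)$ count the clauses that $z\in\{0,1\}^n$ satisfies, and let $m^\ast=\max_z\Cc(f,z)$. The goal is to find $z$ with
\begin{equation}\label{eq:goal}
\Cc(f,z)\ge(1-\varepsilon)m^\ast .
\end{equation}
For $\MAXkSAT$, Hirsch's local search does so in polynomial space and time $O^\ast((2-\frac{2\varepsilon}{k(1+\varepsilon)})^n)$.

In 2014, Escoffier, Paschos and Tourniaire~\cite{EPT} gave a deterministic polynomial-space algorithm for clauses of any length. It takes time $O^\ast(2^{(1-\varepsilon/(1-\alpha))n})$ for $\varepsilon\le 1-\alpha$, where $\alpha$ is an approximation ratio achievable for $\MAXSAT$ in polynomial time. In 2020, Alman, Chan and Williams~\cite{ACW} increased the saving in the exponent to order $\varepsilon^{1/3}$, up to logarithmic factors, at the price of exponential space.

In 2025, Buhrman et al.~\cite[Theorem~1]{BGLLST} proved that uniform sampling achieves \cref{eq:goal} for $\MAXkSAT$, with high probability, in polynomial space and time
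\begin{equation}\label{eq:old}
O^\ast\left(\left(2-\Omega\left(\frac{\varepsilon}{k}\log\frac{k}{\varepsilon}\right)\right)^n\right).
\end{equation}

\paragraph{Our results.}
We reprove their theorem in a form that is explicit and does not need a bound on the clause length.

\begin{theorem}\label{th:main}
Let $\varepsilon\in(0,1]$. On any CNF formula, uniform sampling finds an assignment satisfying \cref{eq:goal} with probability at least $1-e^{-n}$, using polynomial space and time
\[
O^\ast\left(\left(2-\varepsilon\ln\frac{1}{\varepsilon}\right)^n\right).
\]
In particular, for every $k\ge1$, the same guarantee is achieved for $\MAXkSAT$ in polynomial space and time $O^\ast((2-\frac{\varepsilon}{k}\ln\frac{k}{\varepsilon})^n)$.
\end{theorem}

The proof consists of a one-paragraph count (\cref{th:count}), the usual analysis of repeated sampling (\cref{th:alg}), and the elementary estimate $\binom nr\ge(n/r)^r$. It uses no result from the literature. We then observe that the count is tight up to a polynomial factor for $\varepsilon\le1/2$. In \cref{sec:CSP}, which is not needed for \cref{th:main}, the same argument recovers and strengthens the results of~\cite{BGLLST} for weighted constraint satisfaction.

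\paragraph{Relation with prior work.}
We take the algorithm, and the plan of counting perturbations of an optimal assignment, from~\cite{BGLLST}. The proof there looks for a family of perturbations that are \emph{all} good. It sets a threshold on the number of occurrences of a variable, shows that many variables lie below the threshold, and counts small sets of those variables using an entropy estimate and a monotonicity lemma. This gives an additive error, which is converted into a multiplicative one through a lower bound on $m^\ast$. A related threshold-based analysis of a random guess appears in earlier work of Liu~\cite[Section~5]{Liu}.

A second route is due to Gharibian, Le Gall, Mataraarachchi and Tamaki~\cite{GLMT}, who count low-energy states of quantum $k$-local Hamiltonians. They apply independent noise to a ground state, and combine the inequalities of Markov and H\"older with estimates of R\'enyi entropy. For classical instances their bound again leads to \cref{eq:old}.

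We ask only that \emph{one perturbation in $n$} be good. This removes the threshold, the selection of variables, the entropy estimates and the conversion between the two kinds of error, and no tail inequality takes their place.

Averaging around a circle is a classical device, best known from Katona's proof of the Erd\H{o}s--Ko--Rado theorem~\cite{Katona}. It has been used to count $r$-sets of nonnegative weight in the Manickam--Mikl\'os--Singhi problem~\cite{MM,Pokrovskiy}, and our count is an easy bound of that type. For $\MAXSAT$, the variable-splitting approach of~\cite{EPT} already averages over cyclically arranged groups of variables, with each satisfied clause charged to one true literal. Our contribution is to apply this averaging to every $r$-set, which turns it into an analysis of uniform sampling.

Finally, recent preprints give subexponential-time algorithms for $\kSAT$ with fixed $k$, and for sparse constraint satisfaction problems, by much more involved algebraic methods (see Gaspers~\cite{Gaspers} and the references there). We do not use them, and we do not claim that sampling is the fastest known algorithm.

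\section{General Result for \texorpdfstring{$\MAXSAT$}{MAXSAT}}\label{sec:general}

Throughout this section, $f$ is a CNF formula on $n$ variables with clauses of arbitrary length, and $r$ is an integer with $0\le r\le n$. Call an assignment $z$ \emph{good} if
\[
\Cc(f,z)\ge\left(1-\frac rn\right)m^\ast .
\]

\begin{theorem}\label{th:count}
At least $\frac1n\binom nr$ assignments are good.
\end{theorem}

\begin{proof}
Index the variables by $\Zn$ and fix an optimal assignment $z^\ast$. For $S\subseteq\Zn$, let $z_S$ be $z^\ast$ with the variables in $S$ flipped. Take any $S$ of size $r$ and consider its rotations $S+j$, for $j\in\Zn$. Each variable lies in $S+j$ for exactly $r$ values of $j$. A clause satisfied by $z^\ast$ contains a literal that is true under $z^\ast$, and this literal therefore stays true under $z_{S+j}$ for $n-r$ values of $j$. Summing over these $m^\ast$ clauses,
\[
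\sum_{j\in\Zn}\Cc(f,z_{S+j})\ge(n-r)\,m^\ast ,
\]
so $z_{S+j}$ is good for some $j$. Thus each of the $\binom nr$ sets of size $r$ is a rotation of a set $R$ for which $z_R$ is good. A set has at most $n$ rotations, so there are at least $\frac1n\binom nr$ such sets $R$, and they give distinct assignments.
\end{proof}

By \emph{uniform sampling} we mean the algorithm that draws $T$ independent uniform assignments and returns one that satisfies the most clauses.

\begin{theorem}\label{th:alg}
With $T=\lceil n^2\,2^n/\binom nr\rceil$, uniform sampling returns a good assignment with probability at least $1-e^{-n}$. It uses polynomial space and time $O^\ast(2^n/\binom nr)$.
\end{theorem}

\begin{proof}
By \cref{th:count}, each sample is good with probability at least $\binom nr/(n2^n)\ge n/T$. All samples fail with probability at most $(1-n/T)^T\le e^{-n}$. The algorithm stores only the current sample, the best sample so far, and counters of polynomial length.
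\end{proof}

\section{Application to \texorpdfstring{$\MAXkSAT$}{MAX-k-SAT}}\label{sec:SAT}

It remains to choose $r$.

\begin{proof}[Proof of \cref{th:main}]
Apply \cref{th:alg} with $r=\floor{\varepsilon n}$, so that good assignments satisfy \cref{eq:goal}. We have $\binom nr\ge(n/r)^r\ge\varepsilon^{-r}$, where all three terms are read as $1$ if $r=0$. The running time is therefore\footnote{Rounding costs a factor of at most $1/\varepsilon$. It also costs at most $n+1$, so $\varepsilon$ may depend on $n$: for $t=\varepsilon n-r\in[0,1)$, Bernoulli's inequality gives $(1/\varepsilon)^t\le1+t/\varepsilon\le1+n$.}
\[
O^\ast(2^n\varepsilon^{r})=O^\ast\big((2\varepsilon^{\varepsilon})^n\big).
\]
Since $2e^{-u}\le2-u$ for $u\in[0,1]$, taking $u=\varepsilon\ln\frac1\varepsilon$ gives $2\varepsilon^\varepsilon\le2-\varepsilon\ln\frac1\varepsilon$. This proves the first statement. For the second, run the algorithm with $\varepsilon/k$ in place of $\varepsilon$, which only strengthens the guarantee.
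\end{proof}

For numerical comparisons, and for the next section, we restate the bound in terms of the binary entropy function $H$. We use the standard estimates (see \cite[Theorem~11.1.3]{CT} and \cite[Theorem~1.4.5]{vL})
\begin{equation}\label{eq:entropy}
\binom{n}{\floor{pn}}=\Omega^\ast\big(2^{H(p)n}\big)
\qquad\text{and}\qquad
\sum_{i\le pn}\binom ni\le2^{H(p)n},
\end{equation}
both valid uniformly for $p\in(0,1/2]$.\footnote{The first is usually stated as $\binom nr\ge2^{H(r/n)n}/(n+1)$. For $r=\floor{pn}$, rounding loses a further factor of at most $en$, because $H(p)-H(r/n)\le H(p-r/n)\le\frac1n\log_2(en)$.}

\begin{corollary}\label{cor:tight}
Let $\varepsilon\in(0,1/2]$ and $k\ge1$. Uniform sampling achieves \cref{eq:goal} for $\MAXkSAT$ with probability at least $1-e^{-n}$ in time $O^\ast(2^{(1-H(\varepsilon))n})$. On some instance with unit clauses, it needs at least $2^{(1-H(\varepsilon))n-1}$ samples to succeed with probability $1/2$.
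\end{corollary}

\begin{proof}
The upper bound follows from \cref{th:alg} with $r=\floor{\varepsilon n}$ and \cref{eq:entropy}. For the formula $x_1\wedge\dots\wedge x_n$, exactly $\sum_{i\le\varepsilon n}\binom ni\le2^{H(\varepsilon)n}$ assignments satisfy \cref{eq:goal}. A union bound over the samples gives the lower bound.
\end{proof}

\Cref{table} lists some values of this exponent next to the earlier polynomial-space bounds from \cref{sec:intro}.

\begin{table}[ht]
\centering
\caption{Exponents $c$ in the running time $O^\ast(2^{cn})$ when every clause has exactly three literals. The values for \cite{Hirsch} and \cite{BGLLST} are rounded from \cite[Table~1]{BGLLST}. Those for \cite{EPT} use the ratio $\alpha=0.796$ quoted in~\cite{BGLLST}. The last two columns are two analyses of the same algorithm.}\label{table}
\medskip
\begin{tabular}{|l|c|c|c|c|}
\hline
$\varepsilon$ & Hirsch \cite{Hirsch} & Escoffier et al.~\cite{EPT} & Buhrman et al.~\cite{BGLLST} & \Cref{cor:tight}\\\hline
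$0.1$   & 0.9556 & 0.5098 & 0.8924 & 0.5310\\
$0.05$  & 0.9769 & 0.7549 & 0.9352 & 0.7136\\
$0.01$  & 0.9952 & 0.9510 & 0.9817 & 0.9192\\
$0.001$ & 0.9995 & 0.9951 & 0.9973 & 0.9886\\\hline
\end{tabular}
\end{table}

\section{Extension to \texorpdfstring{$\MAXCSP$}{MAXCSP}}\label{sec:CSP}

Now let $f$ consist of arbitrary constraints $C_1,\dots,C_m$ on $n$ Boolean variables, where $m\ge1$ and $C_i$ involves $a_i\ge1$ variables and has weight $w_i>0$. Let $\Ww(f,z)$ be the total weight of the constraints that $z$ satisfies. Fix a maximizer $z^\ast$, and put
\[
w^\ast=\Ww(f,z^\ast),\qquad
w=\sum_{i}w_i,\qquad
\ell=\sum_{i}a_iw_i,\qquad
\ell^\ast=\sum_{i:\ z^\ast\text{ satisfies }C_i}a_iw_i .
\]
The only change to the argument is that we keep track of all the variables of a constraint, rather than one literal.

\begin{theorem}\label{th:CSP}
For every integer $r$ with $0\le r\le n$, at least $\frac1n\binom nr$ assignments $z$ have $\Ww(f,z)\ge w^\ast-\frac rn\ell^\ast$.
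\end{theorem}

\begin{proof}
Let $S\subseteq\Zn$ have size $r$. The rotation $S+j$ contains a variable of $C_i$ for at most $a_ir$ values of $j$. If $z^\ast$ satisfies $C_i$, then so does $z_{S+j}$ for every other $j$. Hence
\[
\sum_{j\in\Zn}\Ww(f,z_{S+j})\ge nw^\ast-r\ell^\ast ,
\]
and some rotation of $S$ gives an assignment of the required weight. As before, each such assignment accounts for at most $n$ of the $\binom nr$ sets $S$.
\end{proof}

\begin{corollary}\label{cor:CSP}
Let $\varepsilon\in(0,1]$.
\begin{enumerate}
\item[(a)] With $p=\min\{\varepsilon w/\ell,\,1/2\}$, there are $\Omega^\ast(2^{H(p)n})$ assignments of weight at least $w^\ast-\varepsilon w$.
\item[(b)] If $a_i\le k$ for all $i$, then with $p=\min\{\varepsilon/k,\,1/2\}$ there are $\Omega^\ast(2^{H(p)n})$ assignments of weight at least $(1-\varepsilon)w^\ast$.
\end{enumerate}
In either case, provided that $\Ww(f,z)$ can be evaluated in polynomial time, uniform sampling finds such an assignment with probability at least $1-e^{-n}$ in polynomial space and time $O^\ast(2^{(1-H(p))n})$.
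\end{corollary}

\begin{proof}
Apply \cref{th:CSP} with $r=\floor{pn}$, together with \cref{eq:entropy}. Use $\ell^\ast\le\ell$ for (a) and $\ell^\ast\le kw^\ast$ for (b). The algorithm now keeps the sample of largest weight, and the proof of \cref{th:alg} applies unchanged.
\end{proof}

Part (a) contains Theorems~2 and~3 of~\cite{BGLLST}. Those theorems have, in place of $H(p)$, the maximum over $\delta\ge1+\varepsilon w/\ell$ of the left-hand side of
\[
\frac{\delta-1}{\delta}\,H\left(\frac{\varepsilon w}{(\delta-1)\ell}\right)
\le H\left(\frac{\varepsilon w}{\delta\ell}\right)\le H(p).
\]
The first inequality holds because $H$ is concave and $H(0)=0$. The second holds because $H$ increases on $[0,1/2]$ and is largest at $1/2$. Part (b) gives a multiplicative guarantee for bounded arity without the known lower bound on $w^\ast$ that \cite[Corollary~1]{BGLLST} assumes.

\end{document}
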